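\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[a4paper]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\area}{area}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the closed form scale bound for the
$(\epsilon,\delta)$-differentially private Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vinterbo showed that Gaussian noise of scale
$\sigma\geq\Delta(\epsilon\sqrt2)^{-1}(\sqrt{az+\epsilon}+s\sqrt{az})$
gives $(\epsilon,\delta)$-differential privacy for every $\epsilon>0$.
Here $z=-\log(4\delta(1-\delta))$, and $(a,s)$ is $(1,1)$ for
$\delta\leq1/2$ and $(\pi/4,-1)$ for larger $\delta$. We give a short,
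self-contained proof of the full theorem. It rests on the observation that
the disc of radius $\sqrt{2z}$ has the same Gaussian probability as the
square of half-width $|\Phi^{-1}(1-\delta)|$. Comparing their widths gives
$a=1$, and comparing their areas gives $a=\pi/4$.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} limits how much the output of a randomized
computation can depend on the data of one person. The limit is enforced by
noise, so it is useful to have explicit and easily checked formulas for how
much noise is enough.

Call two databases \emph{neighbors} if they differ by the presence of a
single record.

\begin{definition}[$(\epsilon,\delta)$-differential privacy \cite{DMNS,DKMMN}]
A randomized algorithm $M$ has $(\epsilon,\delta)$-differential privacy when
\[
\Pr(M(d)\in S)\leq e^{\epsilon}\Pr(M(d')\in S)+\delta
\]
holds for all neighbors $d,d'$ and all measurable sets $S$.
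\end{definition}

The Gaussian Mechanism releases a statistic of sensitivity $\Delta$ plus
centered Gaussian noise of variance $\sigma^2$. The standard bound, Theorem
A.1 of Dwork and Roth \cite{DR}, guarantees privacy when $0<\epsilon<1$ and
\begin{equation}\label{eq:standard}
\sigma>\frac{\Delta\sqrt2}{\epsilon}\sqrt{\log\frac{5}{4\delta}}.
\end{equation}
Le Ny and Pappas \cite[Theorem 3]{LP} cover all $\epsilon>0$ with a bound
that involves a Gaussian quantile. Vinterbo \cite[Theorem 5]{V} recovers
their bound from a condition on log-concave noise and then removes the
quantile by quoting an inequality for the incomplete gamma function. The
result is a closed form bound for all $\epsilon>0$ and $0<\delta<1$.

\subsection{Main contributions}

We contribute the following.
\begin{enumerate}
\item A direct proof of all of Vinterbo's theorem, restated here as
Theorem~\ref{thm:main}. Both cases of the closed form come from one square
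and one disc (Lemma~\ref{lem:disc}), and privacy comes from one line of
inequalities. We take no derivatives and quote no estimates.
\item A short proof, in Section~\ref{sec:bounds}, of the accompanying claim
in \cite{V} that the closed form always improves on \eqref{eq:standard}.
\end{enumerate}

The statements are not new. Lemma~\ref{lem:disc} is equivalent to classical
bounds on the normal integral due to Williams \cite{W}, P\'olya \cite{P} and
Chu \cite{C}, and comparing a square with discs is the classical way to
obtain them. Our change is to replace the two discs of that argument by a
single different one. The privacy step is the usual split by likelihood
ratio, as in \cite{LP}. Section~\ref{sec:proofs} lists the steps saved.

\section{Some preliminaries}

Throughout, $Z$ is a standard Gaussian variable with density $\phi$ and
distribution function $\Phi$.

\begin{definition}
A real-valued function $q$ on databases has global sensitivity
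$\Delta=\sup|q(d)-q(d')|$, the supremum being over neighbors $d,d'$.
\end{definition}

We write $\gamma$ for the standard Gaussian measure on $\R^2$. Its density
$(2\pi)^{-1}e^{-\|x\|^2/2}$ is positive and decreases with $\|x\|$. In polar
coordinates, the centered disc of radius $r$ has measure
\begin{equation}\label{eq:polar}
\int_0^r\rho e^{-\rho^2/2}\,d\rho=1-e^{-r^2/2}.
\end{equation}
For $\delta\in(0,1)$ we abbreviate
\[
t=\Phi^{-1}(1-\delta),\qquad z=\log\frac{1}{4\delta(1-\delta)}\geq0 .
\]

\section{Our proof of the closed form bound}

\begin{lemma}\label{lem:disc}
For every $\delta\in(0,1)$ we have $\frac{\pi}{2}z\leq t^2\leq2z$.
\end{lemma}

\begin{proof}
Let $Q$ be the square $[-|t|,|t|]^2$ and $D$ the centered disc of radius
$\sqrt{2z}$. By \eqref{eq:polar},
\[
\gamma(Q)=(1-2\delta)^2=1-e^{-z}=\gamma(D).
\]
So $D$ cannot lie in the interior of $Q$, which says that $t^2\leq2z$.

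Let $c>0$ be the density of $\gamma$ on the boundary of $D$. The density is
at least $c$ in $D$ and at most $c$ outside, so
\[
c\,\area(D\setminus Q)\leq\gamma(D\setminus Q)
=\gamma(Q\setminus D)\leq c\,\area(Q\setminus D).
\]
Hence $\area(D)\leq\area(Q)$, which says that $2\pi z\leq4t^2$.
\end{proof}

\begin{theorem}[{Vinterbo \cite[Theorem 5]{V}}]\label{thm:main}
Suppose that $q$ has global sensitivity $\Delta<\infty$, that $\epsilon>0$,
and that $\delta\in(0,1)$. Put $(a,s)=(1,1)$ if $\delta\leq1/2$ and
$(a,s)=(\pi/4,-1)$ if $\delta\geq1/2$. Releasing $q(d)+\sigma Z$ is
$(\epsilon,\delta)$-differentially private for every $\sigma\geq b$, where
\begin{align}
b&=\frac{\Delta}{2\epsilon}\left(t+\sqrt{t^2+2\epsilon}\right)
\label{eq:b}\\
&\leq\frac{\Delta}{\epsilon\sqrt2}\left(\sqrt{az+\epsilon}+s\sqrt{az}\right)
\label{eq:closed}\\
&\leq\frac{\Delta}{\epsilon\sqrt2}(1+s)\sqrt{az}
+\frac{\Delta}{\sqrt{2\epsilon}}.\label{eq:split}
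\end{align}
\end{theorem}

\begin{proof}
If $\Delta=0$, neighbors have the same output distribution and all three
expressions vanish. Let $\Delta>0$. For $u\in\R$, the number
$B(u)=\frac{\Delta}{2\epsilon}(u+\sqrt{u^2+2\epsilon})$ is the positive
solution $y$ of
\begin{equation}\label{eq:root}
\frac{\epsilon y}{\Delta}-\frac{\Delta}{2y}=u .
\end{equation}
The left side is strictly increasing in $y>0$, so $B$ is strictly
increasing. Note that $b=B(t)$.

\emph{The inequalities.} Since $t\leq0$ when $\delta\geq1/2$,
Lemma~\ref{lem:disc} gives $t\leq s\sqrt{2az}$ in both cases. Applying $B$
yields \eqref{eq:closed}, and $\sqrt{az+\epsilon}\leq\sqrt{az}+\sqrt\epsilon$
yields \eqref{eq:split}.

\emph{Privacy.} Take neighbors $d,d'$ and put
$h=|q(d)-q(d')|/\sigma$, so that $0\leq h\leq\Delta/b$. One of the two
bijections $y\mapsto\pm(y-q(d))/\sigma$ turns the output densities for $d$
and $d'$ into $\phi(x)$ and $\phi(x+h)$. For $x\leq t$, equation
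\eqref{eq:root} with $(y,u)=(b,t)$ gives
\begin{equation}\label{eq:ratio}
\log\frac{\phi(x)}{\phi(x+h)}=h\left(x+\frac h2\right)
\leq h\left(t+\frac{\Delta}{2b}\right)
=h\,\frac{\epsilon b}{\Delta}\leq\epsilon .
\end{equation}
The remaining set $\{x>t\}$ has mass $\delta$ under $\phi$. Therefore, for
every measurable $S$,
\[
\int_S\phi(x)\,dx\leq e^{\epsilon}\int_S\phi(x+h)\,dx+\delta .\qedhere
\]
\end{proof}

\begin{remark}
The proof also covers $\R^n$-valued $q$ with Euclidean sensitivity $\Delta$
and noise covariance $\sigma^2I$, the setting of \cite{LP}. Replace the sign
$\pm$ by an orthogonal map that sends $q(d')-q(d)$ to the negative first
axis. The density ratio then depends only on the first coordinate, to which
\eqref{eq:ratio} applies.
\end{remark}

\begin{remark}\label{rem:needed}
Every proof of Theorem~\ref{thm:main} also proves Lemma~\ref{lem:disc}. As
$B$ is strictly increasing, \eqref{eq:closed} is equivalent to
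$t\leq s\sqrt{2az}$. Replacing $\delta$ by $1-\delta$ negates $t$ and
preserves $z$, so these two instances of \eqref{eq:closed} are the two halves
of the lemma.
\end{remark}

\section{Comparing with the standard bound}\label{sec:bounds}

The proof of the theorem is complete. We add a verification that
\eqref{eq:closed} is strictly below the right side of \eqref{eq:standard}
for all $\epsilon,\delta\in(0,1)$ and $\Delta>0$. Put
\[
L=\log\frac{5}{4\delta},\qquad w=\sqrt{az+1}+s\sqrt{az}.
\]
Since $\epsilon<1$, it suffices to show that $w^2<4L$.

If $\delta\leq1/2$, then $L-z=\log(5(1-\delta))\geq\log(5/2)>1/2$, and so
$w^2\leq4z+2<4L$.

If $\delta>1/2$, then $w^2=(\sqrt{az+1}+\sqrt{az})^{-2}\leq(1+\pi z)^{-1}$.
From $-\log y\geq1-y$ we get $L\geq1-4\delta/5$ and $z\geq(2\delta-1)^2$.
For $\delta\leq3/4$ this gives $w^2\leq1<8/5\leq4L$. For $\delta>3/4$ it
gives $w^2\leq(1+\pi/4)^{-1}<4/5<4L$.

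\section{Comparing the proofs}\label{sec:proofs}

The proof in \cite{V} passes through four lemmas and a corollary. It imports
the monotone likelihood ratio property of log-concave densities, as well as
Alzer's incomplete gamma inequality \cite{A} in the form
\cite[(8.10.11)]{DLMF}. The case of that inequality it needs is
\begin{equation}\label{eq:classical}
1-e^{-x^2/2}\leq(2\Phi(x)-1)^2\leq1-e^{-2x^2/\pi},
\end{equation}
which is equivalent to Lemma~\ref{lem:disc} and is not proved there.

The shortest complete proof we can assemble from earlier work is the
following. Take the privacy argument from \cite{LP}. Prove the left half of
\eqref{eq:classical} with the disc inscribed in a square, as in
\cite[Appendix A.V.3]{BR}, and the right half with the disc of equal area, as
in \cite[Appendix A.3]{EME}. Then pass to quantiles as in \cite{V}. Our proof
is shorter than this one in three places.

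\begin{enumerate}
\item It uses one disc instead of two. The disc of equal \emph{probability}
supplies both constants. Our area comparison is the classical one with the
roles of area and probability exchanged.
\item It does not derive \eqref{eq:classical} and then invert each half. The
radius of our disc is already the closed form $\sqrt{2z}$, so the comparisons
of width and area are themselves the required quantile bounds.
\item It does not locate the set on which the likelihood ratio exceeds
$e^\epsilon$, compute the probability of that set, and maximize it over
neighbors. We discard the same tail $\{x>t\}$ for every pair of neighbors and
every $\sigma\geq b$, and \eqref{eq:ratio} treats them all at once.
\end{enumerate}

One can also obtain \eqref{eq:classical} from the representation
\[
1-(2\Phi(x)-1)^2=\frac4\pi\int_0^{\pi/4}e^{-x^2/(2\cos^2\theta)}\,d\theta,
\]
see \cite[Eq.~(6)]{MG}, by using $\cos^2\theta\leq1$ and Jensen's inequality.
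That route needs both a derivation of the representation and the inversion.

\section{Discussion}

The only integral evaluated in our proof is \eqref{eq:polar}, the one that
normalizes the Gaussian density. The remaining ideas are classical too, and
the gain comes from choosing the disc and the discarded tail so that the
intermediate results become unnecessary. By Remark~\ref{rem:needed}, the one
lemma that is left cannot be weakened without weakening the theorem.

The proof also accounts for the form of the bound. The quantity
$4\delta(1-\delta)$ is the Gaussian probability of falling outside a square,
and $\pi/4$ is the ratio of the area of a disc to that of a square of the
same width.

Theorem~\ref{thm:main} gives a sufficient scale, not the smallest one. The
smallest is determined by the exact condition of Balle and Wang \cite{BW},
which they solve numerically and which our argument does not use.

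\begin{thebibliography}{99}
\bibitem{A} H. Alzer. On some inequalities for the incomplete gamma function.
\emph{Mathematics of Computation} 66 (1997), 771--778.
\bibitem{BW} B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for
differential privacy: analytical calibration and optimal denoising.
\emph{Proceedings of Machine Learning Research} 80 (2018), 394--403.
\bibitem{BR} K. Bleakley and A. Ramdas. Extreme classification: beating
chance with one training example from each class. arXiv:2609.20897, 2026.
\bibitem{C} J. T. Chu. On bounds for the normal integral. \emph{Biometrika}
42 (1955), 263--265.
\bibitem{DKMMN} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor.
Our data, ourselves: privacy via distributed noise generation.
\emph{EUROCRYPT} 2006, 486--503.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating
noise to sensitivity in private data analysis. \emph{Theory of Cryptography}
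2006, 265--284.
\bibitem{DR} C. Dwork and A. Roth. The algorithmic foundations of
differential privacy. \emph{Foundations and Trends in Theoretical Computer
Science} 9 (2014), 211--407.
\bibitem{EME} A. El Hanchi, C. J. Maddison and M. A. Erdogdu. Minimax linear
regression under the quantile risk. arXiv:2406.12145, 2024.
\bibitem{LP} J. Le Ny and G. J. Pappas. Differentially private filtering.
\emph{IEEE Transactions on Automatic Control} 59 (2014), 341--354.
Numbering as in arXiv:1207.4305.
\bibitem{MG} D. Martila and S. Groote. Analytic error function and numeric
inverse obtained by geometric means. arXiv:2302.12639, 2023.
\bibitem{DLMF} F. W. J. Olver et al. \emph{NIST Digital Library of
Mathematical Functions}. \texttt{dlmf.nist.gov}.
\bibitem{P} G. P\'olya. Remarks on computing the probability integral in one
and two dimensions. \emph{Proceedings of the Berkeley Symposium on
Mathematical Statistics and Probability}, 1949, 63--78.
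\bibitem{V} S. A. Vinterbo. A closed form scale bound for the
$(\epsilon,\delta)$-differentially private Gaussian Mechanism valid for all
privacy regimes. arXiv:2012.10523, 2020.
\bibitem{W} J. D. Williams. An approximation to the probability integral.
\emph{Annals of Mathematical Statistics} 17 (1946), 363--365.
\end{thebibliography}

\end{document}
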